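\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial-time enumeration from\\ sum-of-squares proofs of finiteness}
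\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a sum-of-squares proof that a polynomial system has few solutions yields an algorithm that lists them. Suppose that for some $n$ there is a constant-degree proof, of polynomial bit size, that no $n$ solutions are pairwise $\e$-far in Euclidean distance. Then a deterministic polynomial-time algorithm outputs a list of points that comes within $O(\e)$ of every solution. The algorithm is given neither the proof nor $n$, and $n$ may be exponentially large. Similarly, if sum-of-squares can verify that some unknown list comes within $r$ of every solution, then such a list can be found with radius $O(r)$.

For proofs that use the distance constraints linearly, the two radii are $(1+\delta)\e/\sqrt2$ and $(1+\delta)r$, and both leading constants are optimal. The previous general polynomial-time rounding theorem, due to Ma, Shi and Steurer, requires a known polynomial map that makes the solutions nearly orthonormal.
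\end{abstract}

\tableofcontents

\section{Introduction}

Many algorithms based on the sum-of-squares (SoS) method follow one recipe. One describes a hidden object by polynomial constraints, proves in low degree that any two solutions are close, and outputs the mean of a pseudo-distribution that satisfies the constraints. The last step needs no further idea. In this sense an SoS proof of uniqueness is already an algorithm.

The recipe fails when there are several solutions, such as the components of a tensor, the columns of a dictionary, or the codewords near a received word. The mean of a mixture of solutions may be far from all of them. One can reweigh the pseudo-distribution until it concentrates on one solution, but the usual way of doing so spends degree logarithmic in the number of solutions and takes quasi-polynomial time \cite{BKS15,GM15}.

Ma, Shi and Steurer \cite{MSS16} called this task \emph{polynomial optimization with few global optima}, and they solved an important case in polynomial time. Their algorithm is given the constraints, the number $n$ of solutions, and a polynomial map $P$ under which the solutions $a_1,\dots,a_n$ become nearly orthonormal. It succeeds if the constraints imply, by a low-degree proof, that $\sum_i\ip{P(a_i),P(u)}^4\ge(1-\e)\norm{P(u)}^4$ for a small constant $\e$ \cite[Theorem 5.2]{MSS16}. Most of their results on tensor decomposition come from designing a suitable $P$, and the theorem is still used in this form \cite{BMW26}. Its hypothesis is much more specific than the statement that solutions are few, which leaves the following question.

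\begin{quote}
\emph{Is an SoS proof that there are few solutions already an algorithm for finding them?}
\end{quote}

We prove that it is. We assume nothing about the angles between solutions, their linear independence, or the way the proof goes. Any bound on the number of separated solutions will do, even an exponential one. Some certificate is necessary, because finding a solution that is merely promised to be unique is NP-hard under randomized reductions \cite{VV86}.

Two other lines of work address parts of this question. In polynomial optimization, the flat extension theorem \cite{CF96} allows one to extract finitely many solutions from a moment matrix whose rank has stabilized \cite{HL05,LLR08}, and the extraction tolerates small perturbations \cite{KPV18}. In our setting each ``solution'' is a cluster, which may be full-dimensional and about as wide as the gaps between clusters, so no rank has to stabilize. In the second line, pseudo-distributions of large entropy are rounded to short lists for regression \cite{KKK19,RY20} and for codes \cite{JST23}. Proofs that independent copies of a solution must correlate are also used to round unique games \cite{BBKSS21} and independent sets \cite{BHK25}. These algorithms are designed for particular problems, and mostly for lists of constant size.

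\subsection{Results for systems with few solutions}
\label{sec:results}

Let $\cA=\{f_1\ge0,\dots,f_m\ge0\}$ be a system of nonconstant polynomial constraints on $u\in\R^d$, one of which has the form $\norm u^2\le U$. Let $P\colon\R^d\to\R^{d'}$ be a polynomial map. Here $P$ only selects what we want to know about a solution, and it may be the identity. We are interested in the set
\[
Z=\{P(a)\mid a\in\R^d\text{ satisfies }\cA\}.
\]
A list $L\subseteq\R^{d'}$ \emph{$r$-covers} a set if every point of the set is within Euclidean distance $r$ of $L$. We assume that $P$ and the $f_i$ have degree at most $\ell$ and that all input numbers are rationals with at most $B$ bits. (Distances are specified by their squares.) We write $N=(d+d'+m)^\ell$, which is roughly the size of the degree-$\ell$ relaxation.

A \emph{degree-$\ell$ refutation} of a system $\{g_i\ge0\}$ is a polynomial identity
\begin{equation}\label{eq:refutation}
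-1=\sum_j h_j^2\prod_{i\in I_j}g_i
\end{equation}
in which every summand has degree at most $\ell$. Its \emph{weight} is $\sum_j\norm{h_j}^2$, where $\norm h$ is the Euclidean norm of the coefficient vector of $h$. Proofs of inequalities $g\ge0$ are defined in the same way, with $g$ in place of $-1$. There are two natural ways to certify that $Z$ is small.
\begin{itemize}
\item A \emph{packing certificate at distance $\e$} is a refutation, for some $n$, of
\[
\cA(u^1)\cup\dots\cup\cA(u^n)\cup\bigl\{\norm{P(u^i)-P(u^j)}^2\ge\e^2\bigm| i<j\bigr\}.
\]
\item A \emph{covering certificate at radius $r$} is a refutation, for some $b_1,\dots,b_n\in\R^{d'}$, of
\[
\cA(u)\cup\bigl\{\norm{P(u)-b_i}^2\ge r^2\bigm| i\in[n]\bigr\}.
\]
\end{itemize}
A certificate has \emph{bit size} $B$ if its weight, the number $n$, and the norms $\norm{b_i}$ are at most $2^B$. A bound on coefficients is the usual requirement for using SoS proofs in algorithms \cite{OD17}. The \emph{width} of a certificate is the largest number of distance constraints in one summand of \eqref{eq:refutation}.

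We state our results for width one. They apply to certificates of any width if $\e$ and $r$ are replaced by $\sqrt\ell\,\e$ and $\sqrt\ell\,r$ (Lemma~\ref{lem:width}).

\paragraph{Packing certificates.}
Our main theorem needs only a proof of finiteness. Such a proof does not have to mention any particular solution.

\begin{theorem}\label{thm:packing}
For every $\delta\in(0,\frac1{10}]$ there is a deterministic algorithm with running time $N^{\poly(1/\delta)}B^{O(1)}$ and input $(\cA,P,\ell,B,\e)$ that has the following property. Suppose that for some $n$ there exists a packing certificate at distance $\e$ of degree $\ell$, width one and bit size $B$. Then the algorithm outputs a list that $(1+\delta)\frac{\e}{\sqrt2}$-covers $Z$. It also outputs a sublist of fewer than $n$ points that $4\e$-covers $Z$.
\end{theorem}

The theorem has content even if running time is ignored. Whenever a constant-degree proof of polynomial bit size shows that at most exponentially many solutions are pairwise $\e$-far, polynomially many balls of radius $O(\e)$ cover all solutions.

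\paragraph{Covering certificates.}
In planted problems one usually proves that every solution is close to one of the planted vectors. The proof depends on these vectors, so the algorithm cannot write it down. The next theorem says that a list that SoS can verify can also be found.

\begin{theorem}\label{thm:covering}
For every $\delta\in(0,\frac1{10}]$ there is a deterministic algorithm with running time $N^{\poly(1/\delta)}B^{O(1)}$ and input $(\cA,P,\ell,B,r)$ that has the following property. Suppose that for some $b_1,\dots,b_n$ there exists a covering certificate at radius $r$ of degree $\ell$, width one and bit size $B$. Then the algorithm outputs a list that $(1+\delta)r$-covers $Z$, and each point of the list is within $(2+\delta)r$ of some $b_i$. It also outputs a sublist of at most $n$ points that $6r$-covers $Z$.
\end{theorem}

For unit vectors, the hypothesis of \cite[Theorem 5.2]{MSS16} gives one particular covering certificate, at radius $\sqrt{6\e}$ (Lemma~\ref{lem:power}). Theorem~\ref{thm:covering} needs neither orthogonality nor a small radius. For instance, if $Z$ lies on the unit sphere and $r=0.99$, it finds vectors that have constant correlation with the solutions.

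The exponent $\poly(1/\delta)$ is large, and we have not optimized it. The radii cannot be improved, even with unbounded computation.

\begin{proposition}\label{prop:optimal}
There are systems with $d'=d^2$ and $m=2$ that have width-one certificates of constant degree and bit size $O(\log d)$, for packing at any fixed distance $\e>\sqrt2$ and for covering at any fixed radius $r>1$. For every fixed $s<1$, a list that $s$-covers their set $Z$ has $2^{\Omega(d)}$ points.
\end{proposition}

\subsection{Applications}

We give one application of each theorem. In both cases the only remaining work is to write down a polynomial identity.

\paragraph{Solutions with an overlap gap.}
The first application has no planted vectors. It is a Euclidean form of list decoding from a distance certificate \cite{JST23}, carried out exactly at the Johnson radius, where the number of clusters can grow linearly with the dimension.

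\begin{corollary}\label{cor:gap}
Fix rational constants $0<\delta<\kappa\le1$. Suppose that $\cA$ contains $\norm{P(u)}^2=1$. Suppose also that $\cA(u)\cup\cA(u')$ proves, with degree $\ell$ and weight at most $2^B$, that $y=\ip{P(u),P(u')}$ satisfies $y(y-\kappa)\ge0$. Then in deterministic time $(NB)^{O(1)}$ one can find a list of unit vectors such that every point of $Z$ has inner product at least $\sqrt{\kappa-\delta}$ with one of them.
\end{corollary}

\paragraph{Tensors with general components.}
For components that need not be separated, Ma, Shi and Steurer develop a second rounding algorithm, which repeats a random trial $d^{O(k^3)}$ times on a tensor of order $2k$ \cite[Theorem 1.6 and Section 9]{MSS16}. Theorem~\ref{thm:covering} covers this case directly, in time that is a fixed polynomial in the number of entries of the tensor.

\begin{corollary}\label{cor:tensor}
There is a deterministic algorithm with running time $(d^kB)^{O(1)}$ and the following guarantee. Let $a_1,\dots,a_n\in\R^d$ be unit vectors with $\norm{\sum_ia_ia_i^\T}\le\sigma$. Let $T$ be a symmetric tensor of order $2k\ge4$ such that the $d^k\times d^k$ flattening of $T-\sum_ia_i^{\otimes2k}$ has spectral norm at most $1/3$. Given $T$ and $\sigma$, the algorithm outputs a list $L$ whose Hausdorff distance from the components satisfies
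\[
\dist_H\bigl(L,\{a_1^{\otimes2},\dots,a_n^{\otimes2}\}\bigr)^2\le O\Bigl(\frac{\log 2\sigma}{k}\Bigr).
\]
\end{corollary}

\section{Techniques}

In this overview we write $x=P(u)$ and ignore numerical error. A \emph{reweighing} of a pseudo-distribution $D$ multiplies it by the square of a low-degree polynomial and normalizes the result. We first show how to list the means of all reweighings under which $x$ has small variance. We then use this procedure inside the ellipsoid method.

\subsection{Listing the concentrated reweighings}

Choose a basis of the low-degree polynomials that is orthonormal with respect to $D$, and let $R$ be its size. Multiplication by the coordinate $x_t$ compresses to a symmetric $R\times R$ matrix $X_t$. A reweighing of small variance is an approximate joint eigenvector of these matrices, and its mean is the corresponding joint eigenvalue. Such approximate eigenvalues form the \emph{quadratic pseudospectrum} \cite{CLV22}. The matrices need not commute, and most of the space may contain no approximate eigenvector.

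Two facts make the pseudospectrum tractable. The first is local. Inside a ball of radius $O(s)$, the means of the reweighings with variance at most $s^2$ have a computable $\delta s$-net of polynomial size. After a change of basis, this is a statement about matrices with $\sum_tY_t^2\preceq\Id$. The Gaussian contraction of \cite{MSS16} works because a random combination of such matrices has norm $O(\sqrt{\log R})$, and our net rests on the same phenomenon. We build it by Maurey's empirical method, as Brand\~ao and Harrow do for related norms \cite{BH15}. To keep its size polynomial, we draw the $O(\log R)$ samples along an expander walk \cite{GLSS18}.

The second fact is global. At every scale $s$, at most $R^{O(1)}$ of these means are pairwise $8s$-far. To prove it we apply random Fourier features \cite{RR07} to the matrices themselves. This makes them bounded while keeping distant eigenvalues apart. With both facts in hand, we refine a net one scale at a time and prune it after each step.

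\subsection{A pseudo-distribution as a cutting plane}

A covering certificate forces every feasible $D$ to have a reweighing of variance at most $r^2$. We list a point $c$ near its mean and impose the constraint $\norm{x-c}\ge(1+\delta)r$. This constraint cuts off $D$ and keeps every solution that has not yet been covered. The ellipsoid method needs only polynomially many such cuts, whatever the value of $n$. This is the round-or-cut scheme of \cite{CFLP00}. Together with the choice of basis above, it takes the place of the entropy constraint in \cite{MSS16}.

A packing certificate is harder to use, because we do not know that it forces any concentrated reweighing to exist. Call $D$ and $D'$ \emph{far} if their product satisfies the constraint $\norm{x-x'}^2\ge\e^2$. No feasible $D$ is far from itself, since otherwise $n$ independent copies of $D$ would satisfy the refuted system. So the condition ``$D'$ is far from $D$'' is a convex constraint on $D'$ that $D$ violates, and we can use it as a cut.

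This cut may remove actual solutions, but we can locate all that it removes. If the point mass at a solution $a$ is not far from $D$, then some reweighing of $D$ has variance $V$ and mean $\mu$ with
\[
V+\norm{\mu-P(a)}^2<\e^2 .
\]
If $V\le\e^2/2$, a cut of the first kind was available. Otherwise $P(a)$ is within $\e/\sqrt2$ of $\mu$, and we have already listed a point near $\mu$. The resulting constant is the one in Jung's theorem on the radius of a set of given diameter.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix. For matrices $X_1,\dots,X_{d'}$ and a vector $c$ we put $X_c=\sum_tc_tX_t$. We abbreviate $A\succeq-\beta\,\Id$ to $A\succeq-\beta$. The standard tools that we cite are stated in Appendix~\ref{app:toolbox}.

A quantity is \emph{moderate} if it is at most $2^{(NB)^C}$ for an absolute constant $C$. We treat eigendecompositions of symmetric matrices, and hence square roots, as exact operations. The matrices we invert have moderate inverses, and our tests leave margins whose reciprocals are moderate, so polynomially many bits of precision suffice. We never assume that a semidefinite program can be solved exactly.

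\subsection{Pseudo-distributions}
\label{sec:pseudo}

Fix $r>0$ and $\delta\in(0,\frac1{10}]$, and put $r'=(1+\delta)r$. For Theorem~\ref{thm:packing} we take $r=\e/\sqrt2$.

We represent a candidate pseudo-distribution $D$ by a linear functional $\pE_D$ on polynomials of degree at most $5\ell$ with $\pE_D1=1$. Its values on the nonconstant monomials make it a point in a space of dimension at most $N^5$. The \emph{box} consists of those $D$ for which all these values have magnitude at most $(1+U)^{5\ell}+1$. For a solution $a$ of $\cA$, we write $[a]$ for evaluation at $a$. The unit ball around $[a]$ lies in the box.

Let $\cF$ be the set of products of distinct $f_i$ that have degree at most $\ell$, including the empty product. Let $\phi(u)\in\R^R$ be the vector of monomials of degree at most $\ell$. Both $|\cF|$ and $R$ are at most $N$. For $F,F'\in\cF$, put $\Phi_F(u)=F(u)\phi(u)\phi(u)^\T$ and define
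\begin{align*}
G_F(D)&=\pE_D\,\Phi_F,\\
M_F(D)&=\pE_D\,(1,P)(1,P)^\T\otimes\Phi_F,\\
H_F(D;c,s)&=\pE_D\,(\norm{P-c}^2-s^2)\,\Phi_F,\\
C_{F,F'}(D,D')&=\pE_{D(u)}\pE_{D'(u')}\,(\norm{P(u)-P(u')}^2-2r^2)\;\Phi_F(u)\otimes\Phi_{F'}(u').
\end{align*}
The matrix $G_F$ is a principal submatrix of $M_F$. Positive semidefiniteness of all $M_F(D)$ expresses that $D$ is a pseudo-distribution satisfying $\cA$. For $H_F$ it expresses that $D$ is $s$-far from the point $c$, and for $C_{F,F'}$ that $D$ is $\sqrt2r$-far from $D'$. Note that
\begin{equation}\label{eq:point}
C_{F,F'}(D,[a])=H_F\bigl(D;P(a),\sqrt2r\bigr)\otimes\Phi_{F'}(a).
\end{equation}

We fix a moderate number $K$, computed from $N$ and $B$, that bounds $4^B$, $d'$, $r'^2$, the numbers $\norm{P(a)}^2$ and $\norm{\Phi_F(a)}$ for all solutions $a$, and the norms of $M_F(D)$ and $C_{F,F'}(D,D')$ for all $D,D'$ in the box.

\subsection{Sum-of-squares proofs}

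An equation $f=0$ stands for the two constraints $\pm f\ge0$. Since $pf=(\frac{p+1}2)^2f+(\frac{p-1}2)^2(-f)$, we may calculate modulo the equations of a system at the cost of doubling the degree. We write $\equiv$ for such calculations.

If $P$ is constant there is nothing to prove. Otherwise the distance constraints are nonconstant, so a degree-$\ell$ certificate has width at most $\ell$.

\begin{lemma}\label{lem:width}
A packing or covering certificate at distance or radius $s$, of width at most $w\le\ell$ and bit size $B$, yields a certificate of the same kind at $\sqrt w\,s$ with width one, the same degree, and bit size $(NB)^{O(1)}$.
\end{lemma}

\begin{proof}
The distance constraints have the form $p_j-s^2\ge0$, where $p_j$ is a sum of squares. Write $p_J=\prod_{j\in J}p_j$. For $|J|\le w$ we claim that
\[
\prod_{j\in J}(p_j-s^2)=\sum_{\substack{I\subseteq J\\|I|\text{ even}}}s^{2|I|}\Biggl[\Bigl(1-\frac{|J\setminus I|}{w(|I|+1)}\Bigr)p_{J\setminus I}+\sum_{j\in J\setminus I}\frac{(p_j-ws^2)\,p_{J\setminus(I\cup j)}}{w(|I|+1)}\Biggr].
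\]
Indeed, the bracket equals $p_{J\setminus I}-\frac{s^2}{|I|+1}\sum_{j\in J\setminus I}p_{J\setminus(I\cup j)}$, and each odd set $I'$ arises as $I\cup j$ in $|I'|$ ways. So the right side equals $\sum_{I\subseteq J}(-s^2)^{|I|}p_{J\setminus I}$, as claimed.

Each term on the right is a sum of squares times at most one new constraint $p_j-ws^2$. Substituting this identity into \eqref{eq:refutation} does not raise the degree, and it multiplies the weight by a moderate factor.
\end{proof}

The next lemma is the only place where the certificates are used.

\begin{lemma}[Soundness with slack]\label{lem:sound}
One can compute from $N$ and $B$ a number $\gamma\in(0,1)$, with $1/\gamma$ moderate, such that the following holds for certificates of degree $\ell$, width one and bit size $B$.
\begin{enumerate}
\item[(a)] If $b_1,\dots,b_n$ have a covering certificate at radius $r$, then no $D$ satisfies $G_F(D)\succeq-\gamma$ and $H_F(D;b_i,r)\succeq-\gamma$ for all $F$ and $i$.
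\item[(b)] If there is a packing certificate with $n$ copies at distance $\sqrt2r$, then no $D_1,\dots,D_n$ in the box satisfy $G_F(D_i)\succeq-\gamma$ for all $F,i$ and $C_{F,F'}(D_i,D_j)\succeq-\gamma$ for all $F,F'$ and $i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply $\pE_D$ to \eqref{eq:refutation}. The $j$-th summand becomes the quadratic form of one of the listed matrices at the coefficient vector of $h_j$. Hence $-1\ge-\gamma2^B$, which is false for $\gamma<2^{-B}$.

(b) Apply the product functional $\pE_{D_1(u^1)}\cdots\pE_{D_n(u^n)}$ to \eqref{eq:refutation}. A summand is $h^2\prod_iF_i(u^i)$ times at most one distance constraint. Here $\deg h\le\ell/2$, all $F_i$ lie in $\cF$, and at most $\ell$ of them differ from $1$. The value of the summand is $h^\T Qh$, where $Q$ is obtained as follows. Take the Kronecker product of the matrices $G_{F_i}(D_i)$. If the distance constraint for a pair $i,j$ is present, replace those two factors by $C_{F_i,F_j}(D_i,D_j)$. Then restrict to the rows and columns indexed by monomials of total degree at most $\ell/2$.

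The matrix $Q$ has at most $(nd+1)^\ell$ rows. Each entry is a product of at most $n$ numbers of magnitude at most $K$, and all but $2\ell+1$ of these numbers equal $\pE_{D_i}1=1$. Adding $\gamma\,\Id$ to every factor makes $Q$ positive semidefinite. For $n\gamma\le1$, it changes each entry of $Q$ by at most $K^{2\ell+1}((1+\gamma)^n-1)\le2n\gamma K^{2\ell+1}$. Summing over all summands gives
\[
-1\ge-2^B\cdot(nd+1)^\ell\cdot2nK^{2\ell+1}\cdot\gamma .
\]
Since $n\le2^B$, the coefficient of $\gamma$ is moderate, and we choose $\gamma$ so that the inequality is false.
\end{proof}

\section{Rounding by approximate joint eigenvalues}

Throughout this section, $X_1,\dots,X_{d'}$ and $S$ are symmetric $R\times R$ matrices with $S\succeq\sum_tX_t^2$. For a unit vector $\psi\in\R^R$, define its \emph{mean} and \emph{variance} by
\[
\mu(\psi)=(\psi^\T X_t\psi)_{t\in[d']},\qquad V(\psi)=\psi^\T S\psi-\norm{\mu(\psi)}^2\ge0 .
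\]
Let $\Lambda_s=\{\mu(\psi)\mid V(\psi)\le s^2\}$. For $c\in\R^{d'}$, one eigenvalue computation gives
\begin{equation}\label{eq:lambda}
\lambda(c):=\lambda_{\min}\bigl(S-2X_c+\norm c^2\Id\bigr)=\min_{\norm\psi=1}\bigl(V(\psi)+\norm{\mu(\psi)-c}^2\bigr).
\end{equation}

\begin{theorem}\label{thm:round}
Given the matrices, $s>0$ and $\delta\in(0,1]$, one can compute a list that $\delta s$-covers $\Lambda_s$, deterministically and with $(2d'R)^{\poly(1/\delta)}\log(2+\norm S/s^2)$ operations. All points of the list have norm at most $\norm S^{1/2}+s$.
\end{theorem}

The proof combines a local and a global statement.

\begin{proposition}\label{prop:local}
Given in addition a point $c_0$, one can compute with $(2d'R)^{\poly(1/\delta)}$ operations a list that $\delta s$-covers the points of $\Lambda_s$ within distance $40s$ of $c_0$.
\end{proposition}

\begin{proposition}\label{prop:global}
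If $c_1,\dots,c_n$ satisfy $\lambda(c_i)\le s^2$ and have pairwise distances at least $8s$, then $n\le R^{C_0}$ for an absolute constant $C_0$.
\end{proposition}

We first derive the theorem from the two propositions.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $s_j=2^js$, and let $J\ge0$ be minimal with $s_J^2\ge\norm S$. For $j=J,\dots,0$ we construct a list $L_j$ of at most $R^{C_0}$ points that $17s_j$-covers $\Lambda_{s_j}$. Every mean has norm at most $\norm S^{1/2}$, so we can take $L_J=\{0\}$.

Suppose that we have $L_{j+1}$. It $34s_j$-covers $\Lambda_{s_j}$, which is a subset of $\Lambda_{s_{j+1}}$. Apply Proposition~\ref{prop:local} around each point of $L_{j+1}$, at scale $s_j$ and with $\delta=1$. The union of the outputs $s_j$-covers $\Lambda_{s_j}$. Discard every point $c$ with $\lambda(c)>4s_j^2$. By \eqref{eq:lambda}, this keeps all points within $s_j$ of $\Lambda_{s_j}$. Let $L_j$ be a maximal subset of the remaining points with pairwise distances at least $16s_j$. It $17s_j$-covers $\Lambda_{s_j}$, and Proposition~\ref{prop:global} at scale $2s_j$ bounds its size.

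Finally, apply Proposition~\ref{prop:local} with the given $s$ and $\delta$ around each point of $L_0$. Points of norm greater than $\norm S^{1/2}+s$ cover nothing and are discarded.
\end{proof}

\subsection{Nets at a single scale}

\begin{lemma}\label{lem:net}
Let $Y_1,\dots,Y_{d'}$ be symmetric $R\times R$ matrices with $\sum_tY_t^2\preceq\Id$. Put $y(\rho)=(\tr Y_t\rho)_t$ and $\cK=\{y(\rho)\mid\rho\succeq0,\ \tr\rho\le1\}$. A list that $\delta$-covers $\cK$ can be computed deterministically with $(2d'R)^{\poly(1/\delta)}$ operations.
\end{lemma}

\begin{proof}
Let $\tau=\lceil21/\delta^2\rceil$. Let $\Omega$ be the standard $4$-wise independent multiset in $\{\pm1\}^{d'}$, indexed by the polynomials of degree at most three over a binary field of size $O(d')$. Its size is a perfect square, so it carries an explicit expander of constant degree \cite{GG81}. Below, $g$ is uniform in $\Omega$.

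We have $\E Y_g^2\preceq\Id$ and
\[
\E Y_g^4=\Bigl(\sum_tY_t^2\Bigr)^2+\sum_{t,t'}Y_tY_{t'}^2Y_t+\sum_{t,t'}Y_tY_{t'}Y_tY_{t'}-2\sum_tY_t^4\preceq3\,\Id .
\]
For the third term we used that $\sum_{t,t'}\ip{Y_{t'}Y_t\psi,Y_tY_{t'}\psi}\le\sum_{t,t'}\norm{Y_tY_{t'}\psi}^2\le1$ for unit vectors $\psi$. Let $\hat Y_g$ be obtained from $Y_g$ by clipping its eigenvalues to $[-\tau,\tau]$. Then $\E(Y_g-\hat Y_g)^2\preceq\tau^{-2}\,\E Y_g^4\preceq3\tau^{-2}\,\Id$.

The algorithm enumerates all walks $g_1,\dots,g_k$ of length $k=O(\tau^6\log2R)$ in the expander, and all $\alpha_1,\dots,\alpha_k\in\frac1\tau\mathbb Z\cap[-\tau,\tau]$. There are $|\Omega|\cdot O(\tau^2)^k\le(2d'R)^{\poly(1/\delta)}$ choices. For each choice it forms $\Gamma=\frac1k\sum_j\alpha_j\hat Y_{g_j}$ and maximizes the concave function
\begin{equation}\label{eq:concave}
\rho\mapsto2\tr\Gamma\rho-\norm{y(\rho)}^2
\end{equation}
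over $\{\rho\succeq0,\ \tr\rho\le1\}$, up to additive error $1/\tau$. It adds the resulting point $y(\rho)$ to the list.

Fix $v\in\cK$. Then $\norm v\le1$, because $(\tr Y_t\rho)^2\le\tr Y_t^2\rho$. Define $\alpha(g)=0$ if $|\ip{g,v}|>\tau$. Otherwise let $\alpha(g)$ be $\ip{g,v}$ rounded toward zero to a multiple of $1/\tau$. Since $\E\ip{g,v}^4\le3$, we have $\E(\ip{g,v}-\alpha(g))^2\le4/\tau^2$. Also $\E\alpha(g)^2\le1$. From $Y_v=\E\ip{g,v}Y_g$ we get
\[
Y_v-\E\alpha(g)\hat Y_g=\E\bigl(\ip{g,v}-\alpha(g)\bigr)Y_g+\E\alpha(g)\bigl(Y_g-\hat Y_g\bigr).
\]
By Cauchy--Schwarz applied to quadratic forms, the right side has norm at most $(2+\sqrt3)/\tau\le4/\tau$.

Apply Fact~\ref{fact:expander} to the function $(\alpha(g)\hat Y_g-\E\alpha(g)\hat Y_g)/(2\tau^2)$, with accuracy $1/(2\tau^3)$. It gives a walk along which the average of $\alpha(g)\hat Y_g$ is within $1/\tau$ of its expectation. So one of the enumerated matrices satisfies $\norm{\Gamma-Y_v}\le5/\tau$.

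Since $\tr Y_v\rho=\ip{v,y(\rho)}$, the function \eqref{eq:concave} for this $\Gamma$ is within $10/\tau$ of $\norm v^2-\norm{y(\rho)-v}^2$. The maximum of the latter function is $\norm v^2$. Hence the listed point satisfies $\norm{y(\rho)-v}^2\le21/\tau\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Replace $X_t$ by $X_t-(c_0)_t\,\Id$ and $S$ by $S-2X_{c_0}+\norm{c_0}^2\Id$. This preserves $S\succeq\sum_tX_t^2$ and all variances, and it shifts all means by $-c_0$. After rescaling, we may assume that $c_0=0$ and $s=1$.

Let $W=(\Id+S)^{-1/2}$ and $Y_t=WX_tW$. Since $W^2\preceq\Id$, we have $\sum_tY_t^2\preceq WSW\preceq\Id$. Suppose that $V(\psi)\le1$ and $\norm{\mu(\psi)}\le40$. The vector $\chi=W^{-1}\psi$ satisfies
\[
\norm\chi^2=1+V(\psi)+\norm{\mu(\psi)}^2\le1602,\qquad\chi^\T Y_t\chi=\psi^\T X_t\psi .
\]
So $\mu(\psi)/1602\in\cK$. Apply Lemma~\ref{lem:net} with accuracy $\delta/1602$, and multiply its output by $1602$.
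\end{proof}

\subsection{The number of separated eigenvalues}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
By \eqref{eq:lambda} and $S\succeq\sum_tX_t^2$, there are unit vectors $\psi_j$ with $\sum_t\norm{X_t\psi_j-(c_j)_t\psi_j}^2\le s^2$. For a standard Gaussian vector $g\in\R^{d'}$, define
\[
z_j(g)=\psi_j^\T\exp\bigl(\mathrm iX_g/4s\bigr)\psi_j,\qquad e_j(g)=\exp\bigl(\mathrm i\ip{g,c_j}/4s\bigr).
\]
The function $x\mapsto e^{\mathrm ix}$ is $1$-Lipschitz. Expanding $\psi_j$ in an eigenbasis of $X_g$ therefore gives $|z_j(g)-e_j(g)|\le\norm{X_g\psi_j-\ip{g,c_j}\psi_j}/4s$. Hence $\norm{z_j-e_j}_{L^2}\le1/4$. For $j\ne j'$,
\[
\norm{e_j-e_{j'}}_{L^2}^2=2-2\exp\bigl(-\norm{c_j-c_{j'}}^2/32s^2\bigr)\ge2-2e^{-2}>1.3^2 .
\]
So $\norm{z_j-z_{j'}}_{L^2}>0.8$. By the law of large numbers, there are $g_1,\dots,g_k$ with $\frac1k\sum_i|z_j(g_i)-z_{j'}(g_i)|^2\ge1/4$ for all $j\ne j'$.

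Let $Y_1,\dots,Y_{2k}$ be the real symmetric matrices $k^{-1/2}\cos(X_{g_i}/4s)$ and $k^{-1/2}\sin(X_{g_i}/4s)$. They satisfy $\sum_tY_t^2=\Id$. The vectors $v_j=(\psi_j^\T Y_t\psi_j)_t$ have pairwise distances at least $1/2$. For a standard Gaussian vector $\xi\in\R^{2k}$, Fact~\ref{fact:gauss} gives
\[
\Omega\bigl(\sqrt{\ln n}\bigr)\le\E\max_j\ip{\xi,v_j}\le\E\lambda_{\max}(Y_\xi)\le\sqrt{2\ln R}.\qedhere
\]
\end{proof}

\section{Enumeration with sum-of-squares}

We return to the notation of Section~\ref{sec:pseudo}. Let $\gamma$ be as in Lemma~\ref{lem:sound}.

\subsection{General algorithm}

The next theorem assumes no certificate. On every input, the algorithm either covers all solutions or finds a pseudo-distribution that is far from every point and also far from itself.

\begin{theorem}\label{thm:dichotomy}
Algorithm~\ref{alg:main} runs in time $N^{\poly(1/\delta)}B^{O(1)}$. It outputs either a list that $r'$-covers $Z$, or a functional $D$ in the box such that for all $F,F'\in\cF$ and all $b$ with $\norm b^2\le K$,
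\[
G_F(D)\succeq-\gamma,\qquad H_F(D;b,r)\succeq-\gamma,\qquad C_{F,F'}(D,D)\succeq-\gamma .
\]
\end{theorem}

Put $\beta=\gamma/(12K^2)$. We first describe how a functional with $M_F(D)\succeq-\beta$ gives an input for Theorem~\ref{thm:round}. Define
\begin{equation}\label{eq:whiten}
\begin{gathered}
G=G_F(D)+2\beta\,\Id,\qquad X_t=G^{-1/2}\bigl(\pE_DP_t\Phi_F\bigr)G^{-1/2},\\
S=G^{-1/2}\bigl(\pE_D\norm P^2\Phi_F+2\beta(d'+r'^2)\,\Id\bigr)G^{-1/2}.
\end{gathered}
\end{equation}
Since $G\succeq\beta\,\Id$, the norm of $S$ is moderate for $D$ in the box.

\begin{lemma}\label{lem:whiten}
If $M_F(D)\succeq-\beta$, then $S\succeq\sum_tX_t^2$. Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] If $V(\psi)+\norm{\mu(\psi)-c}^2\le r'^2$ for some unit vector $\psi$, then $\lambda_{\min}(H_F(D;c,r'))\le-2\beta$.
\item[(b)] If $\norm c^2\le K$ and $\lambda_{\min}(H_F(D;c,s))<-6\beta K$, then $V(\psi)+\norm{\mu(\psi)-c}^2<s^2$ for some unit vector $\psi$.
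\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M_F(D)+2\beta\,\Id$ is positive definite. The Schur complement in its principal submatrix for the coordinates $1$ and $P_t$ gives
\[
\pE_DP_t^2\Phi_F+2\beta\,\Id\succeq(\pE_DP_t\Phi_F)\,G^{-1}\,(\pE_DP_t\Phi_F).
\]
Summing over $t$ and conjugating by $G^{-1/2}$ proves the first claim. For a unit vector $\psi$ and $q=G^{-1/2}\psi$, expanding the definitions gives
\[
V(\psi)+\norm{\mu(\psi)-c}^2-s^2=q^\T H_F(D;c,s)\,q+2\beta\bigl(d'+r'^2+\norm c^2-s^2\bigr)\norm q^2 .
\]
For $s=r'$ the last term is at least $2\beta\norm q^2$, which proves (a). For $\norm c^2\le K$ it is at most $6\beta K\norm q^2$. Taking $q$ to be a suitably scaled bottom eigenvector of $H_F(D;c,s)$ proves (b).
\end{proof}

In the algorithm, $z$ always denotes a unit bottom eigenvector of the matrix just tested, and $D'$ is the variable of the linear inequality that is returned.

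\begin{algorithm}[Covering all solutions]\label{alg:main}\mbox{}

\noindent\textbf{Given:} the system $\cA$, the map $P$, and the numbers $\ell,B,r,\delta$.

\noindent\textbf{Find:} a list $L$ that $r'$-covers $Z$.

\noindent\textbf{Algorithm:} Start with $L=\emptyset$. Run the ellipsoid method (Fact~\ref{fact:ellipsoid}) on the box, with the radius $\eta$ fixed in the proof below. Answer each proposal $D$ with the first inequality that the following steps produce.
\begin{enumerate}
\item If $D$ is outside the box, return a violated constraint of the box. If $\lambda_{\min}(M_F(D))<-\beta$ for some $F$, return $z^\T M_F(D')z\ge-\beta$.
\item For every $F$, apply Theorem~\ref{thm:round} to the matrices \eqref{eq:whiten} to obtain a list $L_F$ that $\delta r$-covers $\Lambda_{\sqrt2r}$. Add all these lists to $L$.
\item If $\lambda_{\min}(H_F(D;c,r'))<-\beta$ for some $F$ and $c\in L_F$, return $z^\T H_F(D';c,r')z\ge-\beta$.
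\item If $\lambda_{\min}(C_{F,F'}(D,D))<-\gamma$ for some $F,F'$, return $z^\T C_{F,F'}(D,D')z\ge-\gamma$.
\item Otherwise stop and output $D$.
\end{enumerate}
If the ellipsoid method finishes, output $L$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Each returned inequality is violated by $D'=D$. We claim that whenever the algorithm reaches step 4,
\begin{equation}\label{eq:spread}
V(\psi)>r^2\quad\text{for every $F\in\cF$ and every unit vector $\psi$.}
\end{equation}
Otherwise some $c\in L_F$ is within $\delta r$ of $\mu(\psi)$, and then $V(\psi)+\norm{\mu(\psi)-c}^2\le r^2+\delta^2r^2\le r'^2$. By Lemma~\ref{lem:whiten}(a), step 3 would have returned an inequality.

Suppose that the algorithm outputs $D$. Steps 1 and 4 give the bounds on $G_F$ and $C_{F,F'}$. Lemma~\ref{lem:whiten}(b) with $s=r$, together with \eqref{eq:spread}, gives $H_F(D;b,r)\succeq-6\beta K\succeq-\gamma$.

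Suppose instead that it outputs $L$, and that some solution $a$ has $\norm{P(a)-c}>r'$ for all $c\in L$. We show that $D'=[a]$ satisfies every returned inequality with slack at least $\beta$. For step 1 this holds because $M_F([a])\succeq0$ and the unit ball around $[a]$ lies in the box. For step 3 it holds because $c\in L$, so that
\[
H_F([a];c,r')=(\norm{P(a)-c}^2-r'^2)\,\Phi_F(a)\succeq0 .
\]

Now consider an inequality returned in step 4 for a proposal $D$. We claim that $H_F(D;P(a),\sqrt2r)\succeq-6\beta K$. If not, Lemma~\ref{lem:whiten}(b) gives a unit vector $\psi$ with
\[
V(\psi)+\norm{\mu(\psi)-P(a)}^2<2r^2 .
\]
Then $\mu(\psi)\in\Lambda_{\sqrt2r}$, so $L$ contains a point within $\delta r$ of $\mu(\psi)$. By \eqref{eq:spread} we also have $\norm{\mu(\psi)-P(a)}<r$. So $P(a)$ is within $r'$ of $L$, contrary to our assumption. The claim and \eqref{eq:point} give $C_{F,F'}(D,[a])\succeq-6\beta K^2=-\gamma/2$. The slack is therefore at least $\gamma/2\ge\beta$.

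The points of the lists $L_F$ have moderate norm by Theorem~\ref{thm:round}. Hence the normal vectors of all returned inequalities have norm at most a moderate number $K'\ge1$, which is known in advance and does not depend on $\eta$. Set $\eta=\beta/K'$. The ball of radius $\eta$ around $[a]$ lies in the box and satisfies all the inequalities. This contradicts Fact~\ref{fact:ellipsoid}, so $L$ does $r'$-cover $Z$.

There are $(NB)^{O(1)}$ rounds. Each makes at most $N$ calls to Theorem~\ref{thm:round}, on inputs for which $\norm S/r^2$ is moderate. This gives the running time.
\end{proof}

\subsection{Removing spurious points}

The list $L$ may contain points that are far from all solutions. One feasibility test per point removes enough of them.

\begin{proposition}\label{prop:prune}
Given a list $L$ that $r'$-covers $Z$, one can compute in time $|L|\cdot(NB)^{O(1)}$ a sublist $L'$ that still $r'$-covers $Z$ and has the following properties.
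\begin{enumerate}
\item[(a)] Under the hypothesis of Theorem~\ref{thm:covering}, every $c\in L'$ has $\norm{c-b_i}<r+r'$ for some $i$.
\item[(b)] Under the hypothesis of Theorem~\ref{thm:packing}, no $n$ points of $L'$ have pairwise distances at least $\sqrt2r+2r'$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:packing} and~\ref{thm:covering}]
Run Algorithm~\ref{alg:main}. If there is a covering certificate, Lemma~\ref{lem:sound}(a) rules out the second outcome of Theorem~\ref{thm:dichotomy}. If there is a packing certificate, Lemma~\ref{lem:sound}(b) with $D_1=\dots=D_n=D$ rules it out. So we obtain a list that $r'$-covers $Z$. The first output is its sublist $L'$ from Proposition~\ref{prop:prune}.

The second output is a maximal subset of $L'$ with pairwise distances at least $2(r+r')$. It covers $Z$ within $2r+3r'\le5.3r$, which is less than $4\e$ when $r=\e/\sqrt2$. In the packing case it has fewer than $n$ points, by part (b). In the covering case, part (a) assigns a center $b_i$ to each of its points, and no two points receive the same center.
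\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
Discard all points of norm greater than $\sqrt K+r'$, since they cover nothing. Let $\beta'=\gamma/K''$ for a sufficiently large moderate number $K''$. For each remaining point $c$, use the ellipsoid method to search the box for a functional $D_c$ with
\begin{equation}\label{eq:near}
M_F(D_c)\succeq-\beta'\quad\text{and}\quad-H_F(D_c;c,r')\succeq-\beta'\qquad\text{for all }F\in\cF .
\end{equation}
Keep $c$ if the search succeeds. If a solution $a$ has $\norm{P(a)-c}\le r'$, then both matrices are positive semidefinite at $[a]$. So \eqref{eq:near} holds on a ball around $[a]$ whose radius has a moderate reciprocal, and the search succeeds by Fact~\ref{fact:ellipsoid}. Thus $L'$ still $r'$-covers $Z$.

For (a) and (b) we use the following form of the triangle inequality. If $v=\sum_jv_j$ and $\alpha=\sum_j\alpha_j$ with all $\alpha_j>0$, then
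\begin{equation}\label{eq:triangle}
\sum_j\frac{\norm{v_j}^2-\alpha_j^2}{\alpha_j}=\frac{\norm v^2-\alpha^2}{\alpha}+\sum_j\alpha_j\Bigl\lVert\frac{v_j}{\alpha_j}-\frac v\alpha\Bigr\rVert^2 .
\end{equation}

(a) Suppose that $\norm{c-b_i}\ge r+r'$ for all $i$. Take $(v_1,\alpha_1)=(P-b_i,r)$ and $(v_2,\alpha_2)=(c-P,r')$. By \eqref{eq:triangle}, the polynomial $\norm{P-b_i}^2-r^2$ equals $\frac r{r'}(r'^2-\norm{P-c}^2)$ plus a sum of $O(d')$ squares of affine functions of $P$ with moderate coefficients. Multiply by $\Phi_F$ and apply $\pE_{D_c}$. Each square contributes a matrix $A^\T M_F(D_c)A$ with $\norm A$ moderate. By \eqref{eq:near} and the choice of $K''$, we get $H_F(D_c;b_i,r)\succeq-\gamma$ for all $F$ and $i$. This contradicts Lemma~\ref{lem:sound}(a).

(b) Let $c,c'\in L'$ be at distance at least $\sqrt2r+2r'$. Apply \eqref{eq:triangle} to the three pairs
\[
(P(u)-P(u'),\sqrt2r),\qquad(c-P(u),r'),\qquad(P(u')-c',r').
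\]
As in (a), this expresses $C_{F,F'}(D_c,D_{c'})$ as
\[
\frac{\sqrt2r}{r'}\Bigl(-H_F(D_c;c,r')\otimes G_{F'}(D_{c'})-G_F(D_c)\otimes H_{F'}(D_{c'};c',r')\Bigr)
\]
plus $O(d')$ matrices $A^\T(M_F(D_c)\otimes M_{F'}(D_{c'}))A$ with $\norm A$ moderate. If $A_1,A_2\succeq-\beta'$, then $A_1\otimes A_2\succeq-\beta'\max(\norm{A_1},\norm{A_2})$. Hence $C_{F,F'}(D_c,D_{c'})\succeq-\gamma$ by the choice of $K''$. By Lemma~\ref{lem:sound}(b), this cannot hold for all pairs among $n$ points.
\end{proof}

\subsection{Optimality of the radii}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Take $\cA=\{\norm u^2=1\}$ and $P(u)=u\otimes u$. We have
\[
2-\e^2\equiv\bigl(\norm{P(u)-P(u')}^2-\e^2\bigr)+2\ip{u,u'}^2,\qquad1-r^2\equiv\norm{P(u)}^2-r^2 .
\]
After scaling, these are a packing certificate with $n=2$ and a covering certificate with the single center $0$.

View a point $c\in\R^{d^2}$ as a matrix. If $\norm{u\otimes u-c}\le s<1$ for a unit vector $u$, then $\norm c_F\le2$ and $u^\T cu\ge(1-s^2)/2$. On the sphere, the function $u\mapsto u^\T cu$ is $4$-Lipschitz and has mean $\tr(c)/d\le2/\sqrt d$. By concentration of measure, one point $c$ covers only a $2^{-\Omega(d)}$ fraction of the solutions.
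\end{proof}

\section{Certificates for the applications}

\subsection{Solutions with an overlap gap}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Modulo the norm constraints, $1-y^2\equiv\norm{P(u)}^2\norm{P(u')}^2-y^2$, which is a sum of squares by Lagrange's identity. By Fact~\ref{fact:interval}, every polynomial in $y$ that is nonnegative on $[-1,1]$ is therefore a sum of squares modulo these constraints.

Let $\kappa'=\kappa-\delta/2$ and $p(y)=y(1+y)^k(y-\kappa')$, where $k$ is a constant large enough that $p(\kappa)\ge2$. The polynomial $p$ is at most $2$ on $[-1,0]$, nonpositive on $[0,\kappa']$, and increasing on $[\kappa',1]$. So the polynomial $q(y)=(p(y)-p(\kappa))/(y-\kappa)$ is nonnegative on $[-1,1]$. We have the identity
\begin{equation}\label{eq:gap}
-p(\kappa)\,y(1+y)=y^2(1+y)^{k+1}\cdot(\kappa'-y)+(1+y)q(y)\cdot y(y-\kappa).
\end{equation}
For $\e^2=2(1-\kappa')$ we have $2(\kappa'-y)\equiv\norm{P(u)-P(u')}^2-\e^2$. So the right side of \eqref{eq:gap} has a proof of nonnegativity of width one.

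Take $n=2d'+1$ copies of the variables, and write $x_i=P(u^i)$ and $y_{ij}=\ip{x_i,x_j}$. Then
\[
\sum_{i\ne j}y_{ij}(1+y_{ij})\equiv\Bigl\lVert\sum_ix_i\Bigr\rVert^2+\Bigl\lVert\sum_ix_ix_i^\T-\frac n{d'}\Id\Bigr\rVert_F^2+\frac n{d'} .
\]
Summing \eqref{eq:gap} over all pairs thus gives a packing certificate at distance $\e$, of width one, degree $O(\ell)$ and moderate weight.

Apply Theorem~\ref{thm:packing} with accuracy $\delta/10$. It gives a list that covers $Z$ with squared radius $(1+\delta/10)^2(1-\kappa')\le1-(\kappa-\delta)$. If a unit vector $x$ has $\norm{x-c}^2\le1-t$ with $t>0$, then $c\ne0$ and $2\ip{x,c}\ge t+\norm c^2\ge2\sqrt t\,\norm c$. So it suffices to normalize the nonzero points of the list.
\end{proof}

\subsection{Tensors with general components}

\begin{lemma}\label{lem:power}
Let $b_1,\dots,b_n$ be unit vectors with $\norm{\sum_ib_ib_i^\T}\le\sigma$. Suppose that $\cA$ contains $\norm P^2=1$ and proves $\sum_i\ip{b_i,P}^{2k}\ge\theta$ in degree $\ell$, where $k\ge2$. Let $\kappa\in(0,1)$ satisfy $\sigma\kappa^{k-1}<\theta$. Then, for the map $P\otimes P$, the centers $b_i\otimes b_i$ have a covering certificate at radius $\sqrt{2(1-\kappa)}$, of width one and degree $O(\ell+k\deg P)$.
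\end{lemma}

\begin{proof}
Let $y_i=\ip{b_i,P}^2$, and let $p_i=\sum_{j=1}^{k-1}\kappa^{k-1-j}y_i^j$, which is a sum of squares. Telescoping gives $p_i\cdot(\kappa-y_i)=\kappa^{k-1}y_i-y_i^k$. Hence
\begin{equation}\label{eq:power}
\sigma\kappa^{k-1}-\theta\equiv\sum_ip_i\cdot(\kappa-y_i)+\kappa^{k-1}\Bigl(\sigma\norm P^2-\sum_iy_i\Bigr)+\Bigl(\sum_iy_i^k-\theta\Bigr).
\end{equation}
The left side is a negative constant. The second term on the right is a sum of squares, and the third is nonnegative by the assumed proof. Finally, $2(\kappa-y_i)\equiv\norm{P\otimes P-b_i\otimes b_i}^2-2(1-\kappa)$ is the $i$-th distance constraint.
\end{proof}

The setting of \cite[Theorem 5.2]{MSS16} corresponds to $k=2$, $\sigma=1+\e$ and $\theta=1-\e$. There we can take $\kappa=1-3\e$.

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
We may assume that $d\ge2$. Let $t=\ln(6\sigma)/(k-1)$. If $t\ge1/2$, output $\{0\}$. Otherwise choose a rational $\kappa\in[1-2t,1-t]$ with $O(\log k)$ bits. Then $\sigma\kappa^{k-1}\le1/6$.

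Let $\cA=\{\norm u^2=1,\ \ip{T,u^{\otimes2k}}\ge2/3\}$. Every $a_i$ satisfies $\cA$. For $E=T-\sum_ia_i^{\otimes2k}$, the bound on the flattening shows that $\frac13\norm u^{2k}-\ip{E,u^{\otimes2k}}$ is a sum of squares. So $\cA$ proves $\sum_i\ip{a_i,u}^{2k}\ge1/3$.

Lemma~\ref{lem:power} now gives a covering certificate for the map $u\mapsto u\otimes u$, of degree $O(k)$ and squared radius $r^2=2(1-\kappa)\le4t$. The left side of \eqref{eq:power} is at most $-1/6$. Since $n\le\sigma d$ and $\sigma\le e^k$, the certificate has bit size $(d^kB)^{O(1)}$. Apply Theorem~\ref{thm:covering} with $\delta=1/10$. Every $a_i^{\otimes2}$ is within $1.1r$ of the output, and every output point is within $2.1r$ of some $a_i^{\otimes2}$.
\end{proof}

\begin{thebibliography}{BBKSS21}
\small
\bibitem[BBKSS21]{BBKSS21} M.~Bafna, B.~Barak, P.~Kothari, T.~Schramm, and D.~Steurer. Playing unique games on certified small-set expanders. STOC 2021.
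\bibitem[BH15]{BH15} F.~Brand\~ao and A.~Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
\bibitem[BHK25]{BHK25} M.~Bafna, J.-T.~Hsieh, and P.~Kothari. Rounding large independent sets on expanders. STOC 2025.
\bibitem[BKS15]{BKS15} B.~Barak, J.~Kelner, and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
\bibitem[BMW26]{BMW26} R.-D.~Buhai, D.~Mazzali, and W.~Wrzos-Kaminska. Efficient recovery of latent coordinate structure from sparse observations of the hypercube. arXiv:2610.11741.
\bibitem[CF96]{CF96} R.~Curto and L.~Fialkow. Solution of the truncated complex moment problem for flat data. Mem. Amer. Math. Soc. 119, 1996.
\bibitem[CFLP00]{CFLP00} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.
\bibitem[CLV22]{CLV22} A.~Cerjan, T.~Loring, and F.~Vides. Quadratic pseudospectrum for identifying localized states. arXiv:2204.10450.
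\bibitem[GG81]{GG81} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. J. Comput. System Sci. 22, 1981.
\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[GLSS18]{GLSS18} A.~Garg, Y.~T.~Lee, Z.~Song, and N.~Srivastava. A matrix expander Chernoff bound. STOC 2018. arXiv:1704.03864.
\bibitem[GM15]{GM15} R.~Ge and T.~Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. APPROX/RANDOM 2015.
\bibitem[HL05]{HL05} D.~Henrion and J.-B.~Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In \emph{Positive Polynomials in Control}. Springer, 2005.
\bibitem[JST23]{JST23} F.~G.~Jeronimo, S.~Srivastava, and M.~Tulsiani. List decoding of Tanner and expander amplified codes from distance certificates. FOCS 2023.
\bibitem[KKK19]{KKK19} S.~Karmalkar, A.~Klivans, and P.~Kothari. List-decodable linear regression. NeurIPS 2019.
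\bibitem[KPV18]{KPV18} I.~Klep, J.~Povh, and J.~Vol\v ci\v c. Minimizer extraction in polynomial optimization is robust. SIAM J. Optim. 28, 2018.
\bibitem[LLR08]{LLR08} J.-B.~Lasserre, M.~Laurent, and P.~Rostalski. Semidefinite characterization and computation of zero-dimensional real radical ideals. Found. Comput. Math. 8, 2008.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016. arXiv:1610.01980.
\bibitem[O'D17]{OD17} R.~O'Donnell. SOS is not obviously automatizable, even approximately. ITCS 2017.
\bibitem[RR07]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. NIPS 2007.
\bibitem[RY20]{RY20} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. SODA 2020.
\bibitem[Tro15]{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
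\bibitem[VV86]{VV86} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci. 47, 1986.
\end{thebibliography}

\appendix
\section{Toolbox}
\label{app:toolbox}

\begin{fact}[{Ellipsoid method \cite[Section 3.2]{GLS88}}]\label{fact:ellipsoid}
Let $p\in\mathbb N$ and $0<\eta<1\le\Delta$. There is a deterministic procedure that runs for $\poly(p,\log(2\Delta/\eta))$ rounds and spends polynomial time in each. In each round it proposes a point of $\R^p$ and receives a linear inequality that this point violates. When it finishes, no ball of radius $\eta$ inside $[-\Delta,\Delta]^p$ satisfies all the inequalities received.
\end{fact}

\begin{fact}[{Matrix expander Chernoff bound \cite[Theorem 4.1]{GLSS18}}]\label{fact:expander}
Let $g_1,\dots,g_k$ be a stationary random walk on a regular graph whose transition matrix has norm at most $\lambda<1$ on the vectors of mean zero. Let $f$ assign to each vertex a symmetric $R\times R$ matrix of norm at most $1$, with $\sum_gf(g)=0$. Then for $\theta\in(0,1)$,
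\[
\mathbb P\Bigl\{\Bigl\lVert\frac1k\sum_{j=1}^kf(g_j)\Bigr\rVert\ge\theta\Bigr\}\le2R^2\exp\bigl(-\theta^2(1-\lambda)k/80\bigr).
\]
\end{fact}

\begin{fact}[{Sudakov minoration \cite[Theorem 3.18]{LT91}; Gaussian matrix series \cite[Theorem 4.6.1]{Tro15}}]\label{fact:gauss}
Let $\xi$ be a standard Gaussian vector. If $v_1,\dots,v_n$ have pairwise distances at least $\theta$, then $\E\max_j\ip{\xi,v_j}\ge c\,\theta\sqrt{\ln n}$ for an absolute constant $c>0$. If the $Y_t$ are symmetric $R\times R$ matrices with $\sum_tY_t^2\preceq\Id$, then $\E\lambda_{\max}(\sum_t\xi_tY_t)\le\sqrt{2\ln R}$.
\end{fact}

\begin{fact}[Markov--Luk\'acs]\label{fact:interval}
A univariate polynomial of degree at most $2k$ that is nonnegative on $[-1,1]$ can be written as $p_0(y)+(1-y^2)p_1(y)$, where $p_0$ and $p_1$ are sums of squares of degree at most $2k$ and $2k-2$, respectively.
\end{fact}

\end{document}
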